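# The Cost of Sketching and Aggregating Overlapping Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-level model of Hadjieleftheriou, Byers and Kollios, hosts observe overlapping streams and send sketches to an aggregation point, which must count each item only once. We bound the sketch size in this model for every finite family $\mathcal Q$ of counting queries on a finite domain $X$. We assume shared randomness, a small additive error $\epsilon$, a small failure probability $\delta$ per query, and $n\ge k=\lceil\epsilon^{-2}\ln(1/\delta)\rceil$ possible item identifiers.

Suppose first that the answers must coincide with those of a centrally computed master sketch. With at least $\lceil\log k\rceil+1$ hosts, the optimal size then lies between $\Omega(Rk/\log k)$ and $O(Rk+\log\log n)$ bits, where $R$ is the one-way communication complexity of evaluating one query on one value. If the answers only need to be accurate, a VC dimension $d=O(R)$ takes the place of $R$. For constant $\delta$, we show that $d\,\epsilon^{-2+o(1)}$ bits are necessary with $\lceil\sqrt{\log(1/\epsilon)}\rceil$ hosts. Up to factors polylogarithmic in $n$, $d\,\epsilon^{-2}+\epsilon^{-1}\log|\mathcal Q|\log|X|$ bits suffice with any number of hosts. For rank queries on long keys the two costs differ polynomially.

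## 1 Introduction

A packet may pass several monitored routers, and a sensor reading may reach several relays. Each observation point summarizes what it sees without knowing which items were also seen elsewhere. The summaries must nevertheless be combined into statistics in which every item has the same weight.

Hadjieleftheriou, Byers and Kollios [10] evaluate such a *union of sketches* against a *master sketch*, built at one place from all the data. They give two constructions, both obtained by substituting Flajolet-Martin (FM) sketches for ordinary counters. Their CM-FM sketch for frequencies reproduces the master sketch exactly. Their QD-FM sketch for quantiles aims only at bounded error. The substitution multiplies the space by roughly $\epsilon^{-2}$, and the authors close by asking which sketching methods can be carried over to their setting.

We study the quantitative form of this question. Given any family of counting queries and either guarantee, how many bits must a host send? The two guarantees turn out to correspond to two classical measures of communication complexity. Suppose that Alice holds one value, Bob holds one query, and Alice sends a single message from which Bob evaluates the query. Exact agreement with the master sketch is governed by the cost $R$ of this task on worst-case inputs. Bounded error is governed by its cost when the two inputs are independent, which is a VC dimension $d$. The table gives our bounds for constant failure probability and sufficiently many hosts. Randomness is shared, there are $n\ge k$ identifiers, and $\tilde O$ hides factors polylogarithmic in $n$.

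| Guarantee | Lower bound | Upper bound |
|---|---|---|
| Same answers as the master sketch | $\Omega(R\,\epsilon^{-2}/\log(1/\epsilon))$ | $O(R\,\epsilon^{-2}+\log\log n)$ |
| Bounded error | $d\,\epsilon^{-2}/2^{O(\sqrt{\log(1/\epsilon)})}$ | $\tilde O(d\,\epsilon^{-2}+\epsilon^{-1}\log\lvert\mathcal Q\rvert\log\lvert X\rvert)$ |

Two examples show what this means for the approach of [10]. To estimate the frequencies of $p$ Boolean attributes, $p+1$ ordinary counters suffice on disjoint streams. On overlapping streams every method needs $p\,\epsilon^{-2+o(1)}$ bits, so the price of substituting FM sketches is nearly unavoidable. For ranks in a domain of size $m$, agreement with the master sketch costs nearly $\epsilon^{-2}\log m$ bits. Bounded error, however, can be had with $\tilde O(\epsilon^{-2}+\epsilon^{-1}\log m)$ bits. Here the costs of removing duplicates and of locating quantiles add instead of multiplying.

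## 2 Problem Setting

Let $X$ be a finite set of values. Let $\mathcal Q$ be a family of at least two subsets of $X$, called *queries*, one of which is neither empty nor all of $X$. An *item* is a pair $(i,x)$ with identifier $i\in[n]$ and value $x\in X$. A *dataset* is a set of items with distinct identifiers. For a nonempty dataset $D$, put

$$F_D(q)=\frac{|\{(i,x)\in D: x\in q\}|}{|D|}.$$

Host $c$ observes a stream $D_c$ of items, in any order and with any repetitions. Streams may be empty or overlap arbitrarily, and their union is a dataset $D$. In a *scheme of size $s$*, each host sends an $s$-bit sketch of its stream to the aggregation point. Given a query $q$, the aggregation point outputs an estimate of $F_D(q)$. All parties share a random string $\rho$, which is not charged for, and computation is unrestricted.

**Definition 1** (Bounded Error). A scheme is an *$(\epsilon,\delta)$-scheme* if, for all streams with nonempty union $D$ and each query $q$, the estimate is within $\epsilon$ of $F_D(q)$ with probability at least $1-\delta$.

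**Definition 2** (Faithfulness). A scheme is *faithful* if, for every $\rho$, the estimate depends only on $D$ and $q$.

A faithful scheme always gives the answer that it would give if one host held all the data. Any order- and duplicate-insensitive sketch whose union operation reproduces the master sketch is faithful, and CM-FM is an example. Faithfulness is stronger than the unbiasedness defined in [10], which asks for agreement only in expectation.

Throughout, $0<\epsilon\le1/20$, $0<\delta\le1/64$, $k=\lceil\epsilon^{-2}\ln(1/\delta)\rceil$ and $n\ge k$. Entropies and $\log$ are binary, and all implied constants are absolute. One additional distinct counter turns our estimates of fractions into estimates of counts. The lower bounds hold for counts as well, since their datasets have known sizes.

### 2.1 Two Measures of a Query Family

Let $R$ be the least number of bits in a public-coin protocol in which Alice, holding $x$, sends one message and Bob, holding $q$, decides whether $x\in q$ with error at most $1/3$. Let $d$ be the largest number of queries $q_1,\dots,q_d$ for which all $2^d$ membership patterns are realized by values. Kremer, Nisan and Ron [15] showed that the one-way complexity under the hardest product distribution is $\Theta(d)$. In particular $d=O(R)$.

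Point queries have $R=\Theta(1)$ and $d=1$. The $p$ coordinate queries on $\{0,1\}^p$ have $R=\Theta(p)$ and $d=p$. The *rank queries* $\{x:x\le\theta\}$ on $[m]$ have $d=1$ but $R=\Theta(\log m)$ [17].

Besides standard tail bounds and entropy inequalities, we use two published results.

- **Packing** (Haussler [11]). Fix a probability distribution on $\mathcal Q$, and let the distance between two values be the probability that a query contains exactly one of them. For $0<\eta\le1$, a set of values with pairwise distances greater than $\eta$ has at most $e(d+1)(2e/\eta)^d$ members.
- **Testing** (Bretagnolle and Huber [2]). The two error probabilities of any test between distributions $P_+$ and $P_-$ sum to at least $\frac12\exp(-\mathrm{KL}(P_+\|P_-))$, with the divergence in nats.

### 2.2 Other Related Work

Coordinated sampling [7, 18] gives a faithful scheme of size $O(k(\log n+\log|X|))$ for every family. Distinct counting needs $\Omega(k)$ bits over a large enough universe [13], and Pettie and Wang [19] study the leading constant for mergeable distinct counters. These lower bounds do not grow with the complexity of the queries.

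Liberty, Mitzenmacher, Thaler and Ullman [16] prove that sampling is nearly optimal for itemset frequencies. Gopalan, Meka, Raghavendra, Singhal and Wigderson [9] prove a related one-way bound for functions of small discrepancy. Both results concern a single summary of the whole dataset. Such arguments cannot give our bounds for attributes or ranks, where all the answers together have a short description.

Closest to Section 3 is the work of Cohen, Nelson, Sarlós, Singhal and Stemmer [4]. They pad the input with a random base set and bound the number of items that can change a union-composable sketch. We use the same padding idea, but bound the entropy of the change. Other borrowed techniques are credited where they appear.

## 3 Faithful Sketches

We first show that a faithful sketch must spend nearly $R$ bits on each of $k$ items. We then construct one that spends $O(R)$ bits on each.

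### 3.1 Basics

Fix a faithful scheme and its random string. The *profile* $\Pi(P)$ of a nonempty dataset $P$ is the function that maps $(T,q)$ to the estimate for $q$ on $P\cup T$. Here $T$ ranges over the datasets whose identifiers do not occur in $P$. Write $D_{-j}$ for $D$ without the item whose identifier is $j$.

**Lemma 1.** *Consider a faithful scheme of size $s$ for $t+1$ hosts, with $\rho$ fixed. Let $D$ have a fixed set $I$ of at least two identifiers and independent random values $(X_i)_{i\in I}$. With $g=\lceil|I|^{1/t}\rceil$,*

$$\sum_{j\in I}H\big(\Pi(D)\mid D_{-j}\big)\le(tg+1)s.$$

*Proof.* Identify $I$ with a subset of $[g]^t$. For $c\in[t]$ and $a\in[g]$, let $D(c,a)$ consist of the items of $D$ whose identifier has $c$-th coordinate different from $a$. Let $M$ contain host $c$'s sketch of $D(c,a)$ for all $c$ and $a$, together with host 1's sketch of $D$. All streams are presented in identifier order. Then $H(M)\le(tg+1)s$.

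For $j=(j_1,\dots,j_t)$ we have $\bigcup_cD(c,j_c)=D_{-j}$. By giving each possible $T$ to host $t+1$, we can therefore compute $\Pi(D_{-j})$ from $M$. We can compute $\Pi(D)$ in the same way, leaving hosts $2,\dots,t$ empty. Moreover, $\Pi(D)$ is a function of $\Pi(D_{-j})$ and $X_j$. Hence

$$H(\Pi(D)\mid D_{-j})\le H(\Pi(D)\mid\Pi(D_{-j}))=I(\Pi(D);X_j\mid\Pi(D_{-j}))\le I(M;X_j).$$

Since the values are independent, $\sum_jI(M;X_j)\le H(M)$. $\square$

Reusing a few messages in many combinations is a familiar device for simultaneous protocols [1]. Faithfulness lets us use it to isolate one item, although that item affects the true answer by much less than the permitted error.

### 3.2 The Lower Bound

**Theorem 2.** *For every $t\ge1$, a faithful $(\epsilon,\delta)$-scheme for $t+1$ or more hosts has size $\Omega(Rk^{1-1/t}/t)$. In particular, with at least $\lceil\log k\rceil+1$ hosts its size is $\Omega(Rk/\log k)$.*

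*Proof.* Let the size be $s$, and leave any extra hosts empty. Put $\gamma=5\epsilon\le1/4$ and $N=\lceil2\gamma^{-2}\ln(1/\delta)\rceil$. Then $N\le4\gamma^{-2}\ln(1/\delta)$, so $N=\Theta(k)$ and $2N\le n$. Put

$$h=\frac{\big(t\lceil(N+1)^{1/t}\rceil+1\big)s}{N+1}.$$

It suffices to prove that $R=O(h)$.

*Encoding one value.* Let $\mu$ be any distribution on triples $(q,x^0,x^1)$ with $x^0\notin q$ and $x^1\in q$. Let $\nu$ be the law of $x^\beta$ for an independent uniform bit $\beta$. Choose a uniform $N$-subset $Y$ of $[2N]$. Form a padding dataset $P$ by giving these identifiers independent values with law $\nu$. Write $\omega=(\rho,P)$, which is independent of the triple. For $j\in[2N]\setminus Y$, define

$$\phi_{\omega,j}(x)=\Pi(P\cup\{(j,x)\}).$$

Take $j$ uniformly from $[2N]\setminus Y$. Given $I=Y\cup\{j\}$, it is uniform in $I$. Lemma 1 therefore gives

$$\mathbb E_{\omega,j}\,H_{x\sim\nu}\big(\phi_{\omega,j}(x)\big)\le h.\tag{1}$$

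*The encoding is informative.* Given $(\omega,j,q)$, let $p^0$ and $p^1$ be the conditional laws of $\phi_{\omega,j}(x^0)$ and $\phi_{\omega,j}(x^1)$. Let $\Delta$ be the expectation of their total variation distance. We claim that

$$\Delta\ge1/256.\tag{2}$$

Consider two experiments, indexed by a sign $\pm$. Draw $\omega$ and $q$. Independently for each $j\in[2N]\setminus Y$, draw a bit $\beta_j$ with mean $1/2\pm\gamma$, and then draw $X_j$ from the law of $x^{\beta_j}$ given $q$. Let $D$ consist of $P$ and these $N$ items. An observer sees $\omega$, $q$ and all the $\phi_{\omega,j}(X_j)$.

This observation determines the scheme's estimate $\widehat F$ of $F_D(q)$. Indeed, by the definition of a profile, replacing one $X_j$ by a value with the same encoding leaves the estimate unchanged, whatever the other values are. Such replacements can be made one at a time.

The observer knows the number $a$ of padding values in $q$, and $2NF_D(q)=a+\sum_j\beta_j$. He guesses $+$ when $2N\widehat F\ge a+N/2$. By Hoeffding's inequality, $\sum_j\beta_j$ lies on the correct side of $N/2$ with margin at least $\gamma N/2$, except with probability $e^{-\gamma^2N/2}\le\delta$. Since $2\epsilon N<\gamma N/2$, each of his error probabilities is at most $2\delta$. By the testing inequality, the divergence between the two observations is at least $\ln(1/(8\delta))\ge\frac12\ln(1/\delta)$.

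On the other hand, given $(\omega,q)$ the encodings are independent, with laws $p_\pm=(\frac12\pm\gamma)p^1+(\frac12\mp\gamma)p^0$. As $p_-\ge(p^0+p^1)/4$,

$$\mathrm{KL}(p_+\|p_-)\le\sum_z\frac{4\gamma^2(p^1(z)-p^0(z))^2}{p_-(z)}\le32\gamma^2\,\mathrm{TV}(p^0,p^1).$$

Thus $32\gamma^2N\Delta\ge\frac12\ln(1/\delta)$, which proves (2).

By Pinsker's inequality, the mutual information between $\beta$ and $\phi_{\omega,j}(x^\beta)$, given $(\omega,j,q)$, is at least $\Delta^2/2$. With (1) and (2), this also shows that $h\ge2^{-17}$.

*A one-way protocol.* Let $B=\lceil1024h\rceil=O(h)$. For fixed $(\omega,j)$, call an encoding *rare* if its probability under $\nu$ is below $2^{-B}$. Alice uses $B+1$ bits to name her encoding or to report that it is rare. Bob accepts if he receives an encoding $z$ that is not rare and has $p^1(z)>p^0(z)$.

By (1) and Markov's inequality, the encoding of $x^1$ is rare with probability at most $2h/B\le1/512$. So for some $(\omega,j)$, this deterministic protocol satisfies

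$$\Pr_\mu[\text{accept }(x^1,q)]-\Pr_\mu[\text{accept }(x^0,q)]\ge1/512.$$

Since $\mu$ was arbitrary, the minimax theorem gives a public-coin protocol with $B+1$ bits and this gap on every triple. For each query, the acceptance probabilities of members and of non-members are then separated by $1/512$. Alice repeats the protocol a constant number of times, and Bob compares the acceptance rate with a threshold that depends on $q$. The error is at most $1/3$, so $R=O(B+1)=O(h)$. $\square$

### 3.3 A Nearly Matching Sketch

A min-wise sample can store protocol messages in place of values. Done directly, this loses a factor $\log(1/\epsilon)$, because protocol errors and hash ties bias the estimate. We remove the bias by multilevel Monte Carlo [8], so that only a few samples need high precision. A common cutoff, as in [7], keeps the stored hash values short.

**Theorem 3.** *For any number of hosts there is a faithful $(\epsilon,\delta)$-scheme of size $O(Rk+\log\log n)$. Its sketch depends only on the set of items, and the sketch of a union can be computed from the sketches of its parts.*

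*Proof.* Put $\eta=\epsilon/100$ and $J=\lceil\log_4(1/\eta)\rceil$. Let $K=\Theta(k)$ be a sufficiently large power of two. For $j=1,\dots,J$, group $j$ has $K_j=K/2^j$ registers. The total number $K'$ of registers lies in $[K/2,K)$.

*The sketch.* Register $r$ gives each identifier $i$ an independent weight $w_r(i)=-\log E_{r,i}$, where $E_{r,i}$ is exponential with mean 1. A register in group $j$ has a cell of *precision* $j$ and, if $j>1$, a cell of precision $j-1$. A cell of precision $a$ has its own coins for a one-way protocol with error $4^{-a}$ and length $O(aR)$. It holds the lexicographic maximum, over $(i,x)\in D$, of

$$\big(\lfloor4^aw_r(i)\rfloor,\ \text{Alice's message on }x\big).$$

The *height* $e_r=\lfloor\max_iw_r(i)\rfloor$ can be read from either cell. Put $G(\ell)=\sum_r\max(0,e_r-\ell+1)$. The *cutoff* is the least integer $\ell\in[-2,\lceil\log n\rceil+2]$ with $G(\ell)\le K'$. The sketch consists of the cutoff and the registers of height at least the cutoff. If there is no cutoff, it is a special overflow symbol.

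The cutoff takes $O(\log\log n)$ bits. Writing the summands of $G(\ell)$ in unary takes at most $2K'$ bits. The rest of the cells takes $O(\sum_jK_j\,jR)=O(KR)$ bits.

Adding items can only raise the cutoff, and overflow persists. From the sketches of two sets we can compute all registers of their union whose height is at least the larger cutoff. These determine the cutoff and the sketch of the union. Any estimate computed from the merged sketch is therefore faithful.

*The cutoff.* Let $N=|D|$ and $\pi_\ell=\Pr[e_r\ge\ell]=1-\exp(-N2^{-\ell})$. At $\ell_+=\lceil\log N\rceil+2$, each summand of $G$ is at least $z\ge1$ with probability at most $2^{-z-1}$, and so has mean at most $1/2$. At $\ell_-=\lfloor\log N\rfloor-2$, each summand is at least 2 with probability at least $1-e^{-2}$. By Chernoff bounds, the cutoff lies in $(\ell_-,\ell_+]$ except with probability $e^{-\Omega(K)}$. This range contains at most five integers, each with $\pi_\ell\ge1-e^{-1/8}>0.1$.

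*The estimate.* Fix one such $\ell$. Let $z_{r,a}$ indicate that $e_r\ge\ell$ and that Bob accepts the message in the cell of precision $a$. Put $z_{r,0}=0$. Let $z_r^*$ indicate that $e_r\ge\ell$ and that the heaviest item has its value in $q$. The heaviest item is uniform and independent of its weight, so $\mathbb Ez_r^*=\pi_\ell F_D(q)$.

For $N\ge2$, the smallest of $N$ unit exponentials and its gap to the next are independent exponentials with rates $N$ and $N-1$. The ratio of the two smallest is thus below $1+\tau$ with probability at most $\tau$. Since $2^\tau\le1+\tau$ on $[0,1]$, the two largest weights are within $4^{-a}$ with probability at most $4^{-a}$. Adding the protocol error gives $\Pr[z_{r,a}\ne z_r^*]\le2\cdot4^{-a}$, which also holds for $a=0$ and for $N=1$. Define

$$Z=\sum_{j=1}^J\frac1{K_j}\sum_{r\text{ in group }j}(z_{r,j}-z_{r,j-1}).$$

The expectations telescope, so $|\mathbb EZ-\pi_\ell F_D(q)|\le2\eta$. The terms are independent and have magnitude $O(\eta^{-1/2}/K)$. Their total variance is at most $\sum_j10\cdot4^{-j}/K_j\le10/K$. Bernstein's inequality gives $|Z-\mathbb EZ|\le\eta$ except with probability $2e^{-\Omega(K\eta^2)}$. Likewise, the fraction $\widehat\pi$ of registers of height at least $\ell$ is within $\eta$ of $\pi_\ell$. In that case

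$$|Z/\widehat\pi-F_D(q)|\le\frac{4\eta}{0.1-\eta}\le\epsilon.$$

We output $Z/\widehat\pi$ at the actual cutoff, or 0 if it is undefined. A union bound over the five possible cutoffs completes the proof. $\square$

## 4 Sketches with Bounded Error

We now drop faithfulness. The answer may depend on how the data is spread among the hosts, provided that it is accurate.

### 4.1 Basics

Overlap remains a difficulty even when double counting has been eliminated. Items that are negligible at every host can make up most of the union.

Consider QD-FM [10] on $[m]$, with $m\ge4$ a power of two and compression factor $\kappa\ge2$. Let $3r$ hosts share $r\ge\kappa$ items of value $m$, and give each host one private item of value 1. The compression rule of the Quantile Digest [20] moves each private item to the root. Every retained node then has upper endpoint $m$, so every quantile is reported as $m$, although three quarters of the items equal 1. This happens even with exact distinct counters. Thus the error guarantee of QD-FM does not extend to arbitrarily overlapping streams.

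### 4.2 The Lower Bound

The next argument is a reconstruction attack [5]. It combines Hadamard queries [6] with the use of conjunctions in [14, 16]. In our case the conjunctions come from the overlap between streams, so the query family need not contain any.

**Theorem 4.** *Let $t\ge2$ and $100\cdot8^t\le\epsilon^{-2}$. Every $(\epsilon,\delta)$-scheme for $t$ or more hosts has size*

$$\Omega\!\left(\frac{d\,\epsilon^{-2(1-1/t)}}{t\,8^t\log(1/\epsilon)}\right).$$

*For sufficiently small $\epsilon$ and $t=\lceil\sqrt{\log(1/\epsilon)}\rceil$, this is $d\,\epsilon^{-2}/2^{O(\sqrt{\log(1/\epsilon)})}$.*

*Proof.* Let $g\ge2$ be the largest power of two with $N=g^t\le\epsilon^{-2}/(100\cdot4^t)$. Use $[g]^t$ as the set of identifiers. Take queries $q_1,\dots,q_d$ as in the definition of $d$. Choose the values so that the $dN$ bits $y_{a,i}=\mathbf 1[X_i\in q_a]$ are uniform and independent.

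Let $A$ be a $g\times g$ Hadamard matrix. For $c\in[t]$, $r\in[g]$ and $\sigma\in\{\pm1\}$, let $D(c,r,\sigma)$ contain the items with $A(r,i_c)\ne\sigma$, in identifier order. Let $M$ contain host $c$'s sketch of each of these streams, under each of $O(\log N)$ independent random strings. If the scheme has size $s$, then $M$ has $O(tgs\log N)$ bits.

Fix $a\in[d]$. For $\mathbf r\in[g]^t$ and $\boldsymbol\sigma\in\{\pm1\}^t$, let $U(\mathbf r,\boldsymbol\sigma)$ be the sum of $y_{a,i}$ over $\bigcup_cD(c,r_c,\sigma_c)$. There are at most $N^2$ such unions, and their sizes are known. Taking medians over the random strings, we obtain from $M$ estimates of all these sums that are within $\epsilon N$ simultaneously, with probability at least $0.99$.

For fixed $\mathbf r$, item $i$ is missing from exactly one of the $2^t$ unions, namely the one with $\sigma_c=A(r_c,i_c)$ for all $c$. Since $\sum_{\boldsymbol\sigma}\prod_c\sigma_c=0$,

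$$-\sum_{\boldsymbol\sigma}\Big(\prod_c\sigma_c\Big)U(\mathbf r,\boldsymbol\sigma)=\sum_i\Big(\prod_cA(r_c,i_c)\Big)y_{a,i}=(A^{\otimes t}y_a)_{\mathbf r}.$$

So we know every entry of $A^{\otimes t}y_a$ to within $2^t\epsilon N$. The matrix $A^{\otimes t}/\sqrt N$ is orthogonal. Inverting it gives a vector at squared distance at most $4^t\epsilon^2N^2\le N/100$ from $y_a$, and rounding leaves at most $N/25$ wrong bits.

Hence $M$ and the random strings recover the $dN$ bits with average error probability at most $0.05$. By Fano's inequality $M$ has $\Omega(dN)$ bits, so $s=\Omega(dg^{t-1}/(t\log N))$. Finally, $g>(\epsilon^{-2}/100)^{1/t}/8$ by the choice of $g$. $\square$

### 4.3 Parities and Hints: Design and Theory

Our scheme has two ingredients. *Parities* of sampled values, in the manner of Slepian-Wolf and random linear coding [21, 12], let the aggregation point recover the values held by all but a few hosts. At lower sampling rates, fewer hosts are left over. Short *hints* then extend what is known about a sparse sample to a denser one.

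For the parities, write each value with $\lceil\log|X|\rceil$ bits. Suppose that the hosts hold known subsets of $v$ identifiers. Each host sends $b$ bitwise XORs of its values, taken over independent uniform subsets of its identifiers. The subsets are read from $\rho$ and form the rows of a matrix over $\mathbb F_2$ with $v$ columns. A host is *solved* if every vector in the kernel of this matrix vanishes on its identifiers. The parities then determine all its values.

**Lemma 5.** *For any number of hosts and any integer $\lambda\ge1$, at most $(4v+\lambda)/b$ hosts are unsolved, except with probability $e^{-\lambda/8}$.*

*Proof.* Reveal the rows one at a time. Call a row *live* if, just before it is revealed, some vector in the current kernel is nonzero on its host's identifiers. A live row lowers the dimension of the kernel with conditional probability at least $1/2$, and the dimension drops at most $v$ times. The probability of having $4v+\lambda$ live rows is therefore at most $\Pr[\mathrm{Bin}(4v+\lambda,1/2)\le v]\le e^{-\lambda/8}$. All $b$ rows of an unsolved host are live. $\square$

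For the hints, a host designates some of its items as *pivots*. A decoder knows the values of the pivots, and the identifiers and hints of the other items. Given $q$, it labels each item as inside or outside $q$. The rule below uses the reweighting technique of Chazelle and Welzl [3].

**Lemma 6.** *For every integer $K\ge2$ there is a rule with hints of $O(d\log K)$ bits and the following property. Fix a query $q$, a set $E$ of fewer than $8K$ items, and integers $j\ge0$ and $\lambda\ge2\log|\mathcal Q|+4$. Let the pivots be the items of $E$ selected independently with probability $2^{-j}$. Then fewer than $2^j\lambda$ items of $E$ are mislabeled, except with probability $e^{-\lambda/8}$.*

*For rank queries the same conclusion holds for every integer $\lambda\ge1$ if, instead of hints, the decoder is given the order of the items by value.*

*Proof.* Give every query weight 1, and scan the items in identifier order. Normalize the current weights to a distribution on $\mathcal Q$. By a fixed rule, choose a maximal set of values with pairwise distances greater than $\eta=1/(8K)$. The hint of the current item names a member $\tilde x$ of this set within distance $\eta$ of its value $x$. By the packing bound this takes $O(d\log K)$ bits. The decoder labels the item as it would label $\tilde x$. If the item is a pivot, double the weight of each query that separates $x$ from $\tilde x$. The weights depend only on earlier pivots, so the decoder can reproduce them.

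Each pivot multiplies the total weight by at most $1+\eta$, so the final total is at most $e|\mathcal Q|$. Hence at most $\log|\mathcal Q|+2\le\lambda/2$ pivots are mislabeled for $q$. Whether an item is mislabeled is determined before we reveal whether it is a pivot. The probability of $2^j\lambda$ mislabeled items is thus at most $\Pr[\mathrm{Bin}(2^j\lambda,2^{-j})\le\lambda/2]\le e^{-\lambda/8}$.

For rank queries, break ties in the order by identifier. Label an item as at most $\theta$ exactly when it is, or precedes, a pivot of value at most $\theta$. If $2^j\lambda$ items of $E$ are mislabeled, then none of the last $2^j\lambda$ items of $E$ with value at most $\theta$ is a pivot. This has probability at most $e^{-\lambda}$. $\square$

**Theorem 7.** *For any number of hosts there is an $(\epsilon,\delta)$-scheme of size*

$$O\Big(\log n\,\log k\,\big(dk+\epsilon^{-1}\log(|\mathcal Q|k/\delta)\log|X|\big)\Big).$$

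*For rank queries on $[m]$ there is one of size*

$$O\Big(\log n\,\big(k+\epsilon^{-1}\log k\,\log(k/\delta)\log m\big)\Big).$$

*Proof.* Let $K=\Theta(k)$ and $\lambda=\Theta(\log(|\mathcal Q|k/\delta))$ be integers with sufficiently large constants. For rank queries take $\lambda=\Theta(\log(k/\delta))$ instead. Put $J=\lceil\log K\rceil$ and $b=\lceil512J\lambda/\epsilon\rceil$. Hash the identifiers independently and uniformly to $[0,1]$. For each *level* $\ell=0,\dots,\lceil\log n\rceil+J$, let $A^\ell$ denote the items of a set $A$ with hash at most $2^{-\ell}$.

*The sketch.* Host $c$ lists the identifiers of its $8K$ items of smallest hash, or of all its items if it has fewer. For every level with $|D_c^\ell|<8K$, it sends $b$ parities of $D_c^\ell$. For each such level it also sends hints for all listed items, with $D_c^\ell$ as the pivots. For rank queries it omits the hints and sorts the list by value. There are $O(\log n)$ levels, so the sizes are as claimed.

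*The estimate.* Call a level *open* if $|D^\ell|<8K$. Each of the $8K$ items of smallest hash in $D$ is listed by every host that holds it. The aggregation point can therefore recognize the open levels. At each of them it knows the identifiers in every $D_c^\ell$, and it recovers the values of the solved hosts.

Let $W$ consist of the $w=\min(K,|D|)$ items of smallest hash. The *owner* of an item is the first host that holds it. For each owner of an item of $W$, take the smallest open level at which that host is solved. Label its pivots exactly, and label its other items in $W$ as in Lemma 6. If there is no such level, label them as outside $q$. Output the fraction of $W$ labeled as inside $q$.

*The error.* Let $\ell_0\ge0$ be the least level with $|D|2^{-\ell_0}\le4K$, and put $E=D^{\ell_0}$. We have $w\le|E|<8w$ except with probability $e^{-\Omega(K)}$. This is immediate if $\ell_0=0$, and otherwise follows because $\mathbb E|E|\in(2K,4K]$. Condition on such a set $E$. Then $W\subseteq E$, and all levels from $\ell_0$ upward are open. Each item of $E$ belongs to $D^{\ell_0+j}$ independently with probability $2^{-j}$.

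Let $u_j$ be the number of hosts that are unsolved at level $\ell_0+j$. Apply a Chernoff bound, Lemma 5 and Lemma 6. Except with probability $(J+1)(8K+2)e^{-\lambda/8}$, the following hold for all $0\le j\le J$.

1. $|D^{\ell_0+j}|\le16w2^{-j}+\lambda$.
2. $u_j\le(64w2^{-j}+5\lambda)/b$.
3. For each of the fewer than $8K$ hosts $c$ that own an item of $E$, the labels at level $\ell_0+j$ are wrong on fewer than $2^j\lambda$ items of $E\cap D_c$.

Since $u_j$ is an integer and $b\ge10\lambda$, the second statement implies $u_j\le128w2^{-j}/b$. In particular $u_J=0$.

An owner whose smallest solved open level is at most $\ell_0$ causes no error on $W$. If that level is $\ell_0+j$ with $j\ge1$, the owner is counted by $u_{j-1}$ and causes fewer than $2^j\lambda$ errors. The number of mislabeled items in $W$ is thus at most

$$\sum_{j=1}^Ju_{j-1}2^j\lambda\le\frac{256J\lambda w}{b}\le\frac{\epsilon w}2.$$

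Finally, $W$ is either all of $D$ or a uniform sample of $K$ items. Hence $|F_W(q)-F_D(q)|\le\epsilon/2$ except with probability $2e^{-K\epsilon^2/2}$. Our choices of $K$ and $\lambda$ make the total failure probability at most $\delta$. $\square$

## 5 Discussion

### 5.1 Frequencies and Quantiles

Take $\delta$ constant. For point queries, Theorem 3 gives $O(\epsilon^{-2}+\log\log n)$ bits, and Theorem 2 shows that the first term is optimal among faithful schemes up to a factor $\log(1/\epsilon)$. By comparison, CM-FM with both error parameters of order $\epsilon$ uses on the order of $\epsilon^{-3}\log n$ bits.

For rank queries, let $n$ be polynomial in $1/\epsilon$ and let the keys have $\log m=\Theta(1/\epsilon)$ bits. With enough hosts, the optimal faithful scheme has size $\epsilon^{-3+o(1)}$, while the optimal scheme with bounded error has size $\epsilon^{-2+o(1)}$. The gain requires long keys, and we have not optimized constants.

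These results carry over to quantiles. Write $F(\theta)$ for the fraction of values that are at most $\theta$. Call $v$ an $\epsilon$-approximate $\tau$-quantile if $F(v)\ge\tau-\epsilon$ and $F(v-1)\le\tau+\epsilon$. The rank estimate $\widehat F$ of Theorem 7 is monotone, so we return the least $v$ with $\widehat F(v)\ge\tau$, or $m$ if there is none. This is correct whenever $\widehat F$ is accurate at the last threshold with $F<\tau-\epsilon$ and at the first with $F\ge\tau+\epsilon$, where these exist.

Conversely, quantiles at all multiples of $\epsilon$ determine ranks to within $2\epsilon$. Medians over $O(\log(1/\epsilon))$ repetitions make them simultaneously correct, so our lower bounds transfer with that loss.

Both terms of the resulting quantile bound $\tilde O(\epsilon^{-2}+\epsilon^{-1}\log m)$ are needed. The first is needed up to a factor $\epsilon^{-o(1)}$ by Theorem 4. For the second, assume $m\ge\epsilon^{-2}$ and place one uniform value in each of $\lfloor1/(3\epsilon)\rfloor$ consecutive ranges of equal length. A suitable quantile query reveals each value exactly, so Fano's inequality gives $\Omega(\epsilon^{-1}\log m)$ bits.

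### 5.2 Generalizations to Other Hierarchies

Both lower bounds hold in any hierarchy that has the hosts as leaves, because the aggregation point can simulate the intermediate nodes. The sketch of Theorem 3 can be merged along arbitrary routes without growing.

The sketch of Theorem 7 is more limited. A host can compute it in one pass from its $8K$ items of smallest hash, and repeated messages do no harm. However, that working memory may exceed the size of the message, and we give no way to merge two messages into one of the same size.

## 6 Conclusion

For additive counting queries on sufficiently many overlapping streams, one-way communication complexity determines the cost of agreeing with the master sketch, up to a factor $O(\log k)$ and an additive $O(\log\log n)$. When only bounded error is required, the VC dimension determines the term of order $\epsilon^{-2}$, up to subpolynomial and logarithmic factors. The choice between the two guarantees therefore matters most for families such as ranks, where the two measures are far apart.

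We do not know whether the factor $\log k$ in Theorem 2 or the factor $2^{O(\sqrt{\log(1/\epsilon)})}$ in Theorem 4 can be removed. It is also open whether the savings of Theorem 7 survive in a deep hierarchy with small messages on every link.
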